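\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Hcal}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\newcommand{\op}{\mathrm{op}}

\title{Short Proofs of Robustness and Asymptotic Linearity\\ for Huber-of-Means in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The HOMER estimator of You and Cho is a Huber center of block means in a Hilbert space. Its robustness rests on a two-radius majority theorem. We prove that theorem with one expansion of a square and the inequality $a^2+b^2\ge2ab$. The argument needs no angle lemma and handles the canonical and pseudo-Huber losses together. It applies to every threshold and every strict majority. Under the original hypotheses, it lowers the radius from $2r$ to less than $1.77r$. The deviation bound follows with failure probability $e^{-k/9}$ in place of $e^{-k/32}$, where $k$ is the number of blocks. We also simplify the proof of asymptotic linearity. A global inequality for the pseudo-Huber score replaces the localization argument and the estimates on derivatives of the Hessian. It gives an explicit remainder of order $k^{-1/2}$, uniformly in the block size.
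\end{abstract}

\section{INTRODUCTION}

Block aggregation turns a finite second moment into a high-confidence estimate of the mean. Most block means are accurate with exponentially high probability. It is therefore enough to combine them by a rule that stays near any clustered majority. The geometric median is such a rule \citep{minsker2015}.

\citet{you2026} showed that a radial Huber center is another. For block means $Z_1,\ldots,Z_k$ in a Hilbert space $\Hcal$, their estimator, called HOMER, is
\begin{equation}\label{eq:homer}
    \hat\mu_\tau\in\argmin_{\theta\in\Hcal}\frac1k\sum_{j=1}^k\rho_\tau(\norm{Z_j-\theta}),
\end{equation}
where $\rho_\tau$ is the canonical or pseudo-Huber loss with threshold $\tau$. Their main result is a majority theorem, together with the deviation bound it implies (their Theorems~3 and~4). Their remaining theorem gives asymptotic linearity for the pseudo-Huber loss (their Theorem~5). We prove all three at full strength, without using any result from that paper.

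The simplifications have a common origin. The pseudo-Huber score at $y$ has denominator $\sqrt{\norm y^2+\tau^2}$, the length of the vector $(y,\tau)$. Calculating with this length directly merges estimates that the original proofs make separately.

\paragraph{Contributions.}
The two arguments remove the following steps.
\begin{enumerate}[leftmargin=*,topsep=2pt,itemsep=2pt]
    \item \textbf{Robustness.} The original proof controls the direction of a good block's score by an angle lemma, proved through an orthogonal decomposition and a polynomial identity. It then bounds the residual from below and estimates the score's magnitude for each loss. We replace these steps by the single line \eqref{eq:key}. The outcome is a closed-form radius valid for both losses and all thresholds.
    \item \textbf{Inference.} The original proof bounds the second derivative of the score to make the Hessian Lipschitz. It localizes the estimator in a ball, derives a rate, and shows that a Hessian integrated along a random segment converges. We replace these steps by one algebraic inequality, Lemma~\ref{lem:remainder}, averaged over the blocks. The empirical Hessian is evaluated at only one deterministic point.
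\end{enumerate}
Appendix~\ref{app:proofs} contains the complete proofs. Besides elementary inequalities, they use two textbook facts, both stated in Section~\ref{sec:setup}.

\section{RELATED WORK}

\paragraph{Majority bounds and Huber centers.}
\citet[Lemma~2.1(a)]{minsker2015} proved the majority bound for the geometric median, with the constant $C_\eta$ used below. He projects the first-order condition onto the direction of the error and compares good points with bad ones. \citet{you2026} follow this plan, and so do we. Our change is in the estimate for a good point. The passage from a majority bound to a deviation bound is the standard one, as in \citet[Theorem~3.1]{minsker2015}. There is also a short triangle-inequality argument for geometric medians \citep[Lemma~2.1(b)]{minsker2015}. At bad fraction $3/8$ it gives radius $5r$, so it does not reach a two-radius statement. \citet{mathieu2022} studies concentration of Hilbert-valued M-estimators through their influence functions. \citet{gaucher2026} prove robustness of a multivariate Huber aggregator with an iteratively updated threshold.

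\paragraph{Linearization and self-concordance.}
The idea behind Lemma~\ref{lem:remainder} comes from generalized self-concordance \citep{bach2010}. Under a condition on third derivatives, \citet[Lemma~14]{bach2014} bounds the Taylor remainder of a gradient by that of the function itself. Lemma~9 of the same paper turns a small gradient into a distance bound. \citet{ostrovskii2021} use self-concordance for the finite-sample analysis of M-estimators, including regression with pseudo-Huber losses. Our lemma is an inequality of Bach's type for the radial pseudo-Huber loss. We prove it directly from the geometry of two unit vectors, so no third derivative has to be computed.

\section{HOMER IN HILBERT SPACE}\label{sec:setup}

We use the model of \citet{you2026}. The observations $X_1,\ldots,X_n$ are independent copies of a random element $X$ in a real separable Hilbert space $\Hcal$, with mean $\mu$ and
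\begin{equation}\label{eq:moment}
    \sigma^2:=\E\norm{X-\mu}^2<\infty.
\end{equation}
Let $n=km$, and let $Z_1,\ldots,Z_k$ be the averages over $k$ disjoint blocks of size $m$. For $\tau>0$, the canonical and pseudo-Huber losses are
\[
    \rho^{\mathrm H}_\tau(t)=
    \begin{cases}
        t^2/2,&0\le t\le\tau,\\
        \tau t-\tau^2/2,&t>\tau,
    \end{cases}
    \qquad\qquad
    \rho^{\mathrm P}_\tau(t)=\tau\sqrt{t^2+\tau^2}-\tau^2.
\]
A \emph{HOMER solution} is any minimizer in \eqref{eq:homer}. In probability statements, $\hat\mu_\tau$ is any measurable choice of solution.

\subsection{The score equation}

For either loss, the gradient of $y\mapsto\rho_\tau(\norm y)$ is $\tau y/\ell(y)$. Here $\ell(y)=\max\{\norm y,\tau\}$ in the canonical case, and $\ell(y)=\sqrt{\norm y^2+\tau^2}$ in the pseudo-Huber case. The gradient of the objective vanishes at a minimizer, so every solution $\theta$ satisfies
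\begin{equation}\label{eq:score}
    \sum_{j=1}^k\frac{\theta-Z_j}{\ell(\theta-Z_j)}=0.
\end{equation}
The robustness proof uses only that $\ell$ is positive and
\begin{equation}\label{eq:ell}
    \norm y^2\le\ell(y)^2\le\norm y^2+\tau^2.
\end{equation}

\subsection{Standard facts}

Let $W_1,\ldots,W_k$ be iid square-integrable elements of a separable Hilbert space, with average $\bar W$. Expanding the square gives
\begin{equation}\label{eq:variance}
    \E\norm{\bar W-\E W_1}^2=\frac1k\E\norm{W_1-\E W_1}^2\le\frac1k\E\norm{W_1}^2.
\end{equation}
We quote two further results. The original inference proof uses both.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,topsep=2pt,itemsep=2pt]
    \item A continuous convex function on a Hilbert space attains its minimum if it tends to infinity with the norm \citep[Corollary~3.23]{brezis2011}. In particular, HOMER solutions exist.
    \item As $k\to\infty$, $\sqrt k(\bar W-\E W_1)$ converges in law to the centered Gaussian element with the covariance operator of $W_1$ \citep[Theorem~10.5]{ledoux1991}.
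\end{enumerate}

\section{MAJORITY ROBUSTNESS AND DEVIATION BOUNDS}

Write $D=\norm{\theta-\mu}$ and $R=\sqrt{r^2+\tau^2}$, and suppose $D\ge R$. If $\norm{z-\mu}\le r$ and $y=\theta-z$, then
\begin{equation}\label{eq:key}
    2\ip{\theta-\mu}{y}
    =D^2+\norm y^2-\norm{z-\mu}^2
    \ge(D^2-R^2)+\ell(y)^2
    \ge2\ell(y)\sqrt{D^2-R^2}.
\end{equation}
The three steps are the expansion of $\norm{(\theta-\mu)-y}^2$, the upper bound in \eqref{eq:ell}, and $a^2+b^2\ge2ab$. The majority theorem needs no other geometry.

\begin{theorem}[Majority theorem]\label{thm:majority}
Let $0\le\eta<1/2$. Suppose that $\norm{Z_j-\mu}\le r$ for at least $(1-\eta)k$ indices $j$. For either loss and any $\tau>0$, each HOMER solution obeys
\begin{equation}\label{eq:majority}
    \norm{\hat\mu_\tau-\mu}\le C_\eta\sqrt{r^2+\tau^2},
    \qquad
    C_\eta=\frac{1-\eta}{\sqrt{1-2\eta}}.
\end{equation}
In particular, if there are at least $5k/8$ such indices and $\tau\le r$, then
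\[
    \norm{\hat\mu_\tau-\mu}\le\frac{5\sqrt2}{4}\,r<2r.
\]
\end{theorem}

\paragraph{Constants and proof sketch.}
The last assertion contains Theorem~3 of \citet{you2026}. For the proof, take the inner product of \eqref{eq:score} with $\theta-\mu$. A good term is at least $\sqrt{D^2-R^2}$ by \eqref{eq:key}, and any term is at least $-D$. Hence $(1-\eta)\sqrt{D^2-R^2}\le\eta D$, which rearranges to \eqref{eq:majority}. Appendix~\ref{app:majority} writes this out and shows that the factor $C_\eta$ cannot be lowered.

The form of the radius has a geometric explanation. For the pseudo-Huber loss, $(\hat\mu_\tau,0)$ is a geometric median of the $2k$ points $(Z_j,\pm\tau)$ in $\Hcal\oplus\R$. The good ones lie within distance $R$ of $(\mu,0)$, so Minsker's lemma would also give \eqref{eq:majority} for this loss. Inequality \eqref{eq:key} avoids that lemma and includes the canonical loss.

Counting inaccurate blocks gives the deviation bound.

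\begin{theorem}[Deviation bound]\label{thm:deviation}
Let \eqref{eq:moment} hold with $\sigma>0$, and let $0<\tau\le2\sigma/\sqrt m$. For either loss,
\[
    \Pp\left\{\norm{\hat\mu_\tau-\mu}>\frac{4\sigma}{\sqrt m}\right\}\le e^{-k/9}.
\]
Thus, if $0<\delta<1$ and $k\ge9\log(1/\delta)$, then $\norm{\hat\mu_\tau-\mu}\le4\sigma\sqrt{k/n}$ with probability at least $1-\delta$.
\end{theorem}

This contains Theorem~4 of \citet{you2026}. Their choice $k=\lceil32\log(1/\delta)\rceil$ is admissible and is at most $32\log(e/\delta)$, so it gives the rate $\sigma\sqrt{\log(e/\delta)/n}$. If $\sigma=0$, then almost surely every $Z_j$ equals $\mu$, and $\mu$ is the only solution.

\section{LINEARIZATION AND INFERENCE}

This section concerns the pseudo-Huber loss with $\tau=\lambda/\sqrt m$, where $\lambda>0$ is fixed.

\subsection{A global remainder inequality}

Put $a(y)=(1+\norm y^2/\lambda^2)^{-1/2}$. The gradient and Hessian of $y\mapsto\rho^{\mathrm P}_\lambda(\norm y)$ are
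\begin{equation}\label{eq:hessian}
    \phi(y)=a(y)\,y,
    \qquad
    H(y)=a(y)\left\{I-\lambda^{-2}\phi(y)\otimes\phi(y)\right\},
\end{equation}
where $(x\otimes x)h=\ip xh x$. Since $\norm{\phi(y)}^2/\lambda^2=1-a(y)^2$, we have
\begin{equation}\label{eq:basic}
    \norm{\phi(y)}\le\lambda,
    \qquad
    a(y)^3I\preceq H(y)\preceq I.
\end{equation}

\begin{lemma}[Score remainder]\label{lem:remainder}
For all $y,h\in\Hcal$, the increment $\Delta=\phi(y)-\phi(y-h)$ satisfies
\[
    \norm{\Delta-H(y)h}\le\frac2\lambda\ip h\Delta.
\]
\end{lemma}

The usual Taylor bound has $\norm h^2$ on the right, and it helps only after $h$ is known to be small. Here the right side is linear in $\Delta$. When $h$ is the estimation error, the increments average to the empirical score at the population center. That score is a centered mean of bounded iid terms. The averaged remainder is therefore $o_p(1)\norm h$ without any prior control of $h$.

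\subsection{Asymptotic linearity}

Let $Y_j=\sqrt m(Z_j-\mu)$, and let $u_0$ minimize $Q(u)=\E\rho^{\mathrm P}_\lambda(\norm{Y_1-u})$. Define
\[
    \theta_{m,\lambda}=\mu+\frac{u_0}{\sqrt m},
    \qquad
    \xi_j=Y_j-u_0,
    \qquad
    A=\E H(\xi_1),
    \qquad
    B=\E\{\phi(\xi_1)\otimes\phi(\xi_1)\}.
\]
In the notation of \citet{you2026}, $u_0$, $A$, and $B$ are $u_{m,\lambda}$, $A_{m,\lambda}$, and $B_{m,\lambda}$.

\begin{theorem}[Asymptotic linearity with an explicit remainder]\label{thm:linear}
Assume \eqref{eq:moment}, and put $c=(1+\sigma^2/\lambda^2)^{-3/2}$. The minimizer $u_0$ exists and is unique, and $A\succeq cI$. If $0<\delta<1$ and $k\ge64/(c^2\delta)$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:bahadur}
    \norm{\sqrt n\,(\hat\mu_{\lambda/\sqrt m}-\theta_{m,\lambda})
    -A^{-1}\frac1{\sqrt k}\sum_{j=1}^k\phi(\xi_j)}
    \le\frac{16\lambda}{c^2\delta\sqrt k}.
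\end{equation}
For fixed $m$ and $k\to\infty$, the left side is therefore $o_p(1)$, and
\[
    \sqrt n\,(\hat\mu_{\lambda/\sqrt m}-\theta_{m,\lambda})
    \Rightarrow\mathcal N_{\Hcal}(0,A^{-1}BA^{-1}).
\]
When $X-\mu$ and $\mu-X$ have the same law, $u_0=0$ and $\theta_{m,\lambda}=\mu$.
\end{theorem}

This contains Theorem~5 of \citet{you2026}. The constants in \eqref{eq:bahadur} do not involve $m$. The same expansion thus holds when $m$ grows with $k$, a case for which the proof of their Corollary~7 repeats the localization argument.

\section{DISCUSSION}

Both proofs rest on an inequality that holds however far the estimator is from its target. Inequality \eqref{eq:key} bounds a projected score without separating its direction from its length. Lemma~\ref{lem:remainder} bounds a linearization error without a neighborhood. The probabilistic inputs remain a binomial tail bound, variances of averages, and the central limit theorem.

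We have reproved the three theorems of \citet{you2026}, but not their auxiliary results on efficiency, block bias, covariance estimation, or computation. Their appendix also gives loss-specific radii. These can be smaller than \eqref{eq:majority} in some regimes, such as pseudo-Huber aggregation with $\eta$ near zero. We have not optimized the exponent $1/9$ or the dependence on $\delta$ in \eqref{eq:bahadur}. As in the original work, the deviation bound requires a threshold no larger than a multiple of the unknown block scale, and the linearization covers only the smooth loss.

\begin{thebibliography}{9}

\bibitem[Bach(2010)]{bach2010}
Bach, F. (2010).
Self-concordant analysis for logistic regression.
\emph{Electronic Journal of Statistics}, 4:384--414.

\bibitem[Bach(2014)]{bach2014}
Bach, F. (2014).
Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression.
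\emph{Journal of Machine Learning Research}, 15:595--627. arXiv:1303.6149.

\bibitem[Brezis(2011)]{brezis2011}
Brezis, H. (2011).
\emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}.
Springer.

\bibitem[Gaucher et~al.(2026)]{gaucher2026}
Gaucher, R., Dieuleveut, A., and Hendrikx, H. (2026).
From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity.
arXiv:2602.03329.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
Ledoux, M. and Talagrand, M. (1991).
\emph{Probability in Banach Spaces}.
Springer.

\bibitem[Mathieu(2022)]{mathieu2022}
Mathieu, T. (2022).
Concentration study of M-estimators using the influence function.
\emph{Electronic Journal of Statistics}, 16(1). arXiv:2104.04416.

\bibitem[Minsker(2015)]{minsker2015}
Minsker, S. (2015).
Geometric median and robust estimation in Banach spaces.
\emph{Bernoulli}, 21(4):2308--2335.

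\bibitem[Ostrovskii and Bach(2021)]{ostrovskii2021}
Ostrovskii, D. and Bach, F. (2021).
Finite-sample analysis of M-estimators using self-concordance.
\emph{Electronic Journal of Statistics}, 15(1). arXiv:1810.06838.

\bibitem[You and Cho(2026)]{you2026}
You, K. and Cho, B. (2026).
HOMER: Huber-of-means for efficient and robust estimation in Hilbert spaces.
arXiv:2607.27532.

\end{thebibliography}

\appendix

\section{PROOFS}\label{app:proofs}

\subsection{Majority and deviation proofs}\label{app:majority}

\begin{proof}[Proof of Theorem~\ref{thm:majority}]
Let $\theta$ be a solution, $D=\norm{\theta-\mu}$, and $R=\sqrt{r^2+\tau^2}$. Since $C_\eta\ge1$, we may assume $D\ge R$. By \eqref{eq:score}, the $k$ numbers
\[
    \frac{\ip{\theta-\mu}{\theta-Z_j}}{\ell(\theta-Z_j)}
\]
sum to zero. Each is at least $-D$, by Cauchy--Schwarz and \eqref{eq:ell}. Those with $\norm{Z_j-\mu}\le r$ are at least $\sqrt{D^2-R^2}$, by \eqref{eq:key}. Hence $(1-\eta)\sqrt{D^2-R^2}\le\eta D$. Squaring gives $(1-2\eta)D^2\le(1-\eta)^2R^2$, which is \eqref{eq:majority}. For the last assertion, use $C_{3/8}=5/4$ and $R\le\sqrt2\,r$.
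\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deviation}]
Set $r=\sqrt6\,\sigma/\sqrt m$, and let $N$ count the blocks with $\norm{Z_j-\mu}>r$. These events are independent. Each has probability at most $1/6$, by \eqref{eq:variance} and Markov's inequality. Thus $\E3^N\le(4/3)^k$, and
\[
    \Pp\{N>3k/8\}\le3^{-3k/8}(4/3)^k\le e^{-k/9},
\]
because $\frac38\log3-\log\frac43>0.12$. If $N\le3k/8$, Theorem~\ref{thm:majority} bounds the error by $\frac54\sqrt{6+4}\,\sigma/\sqrt m<4\sigma/\sqrt m$.
\end{proof}

\begin{remark}[Sharpness of the factor]
Fix $r>0$ and $0<\eta<1/2$ with $\eta k$ an integer. Put $\kappa=\eta/\sqrt{1-2\eta}$, so that $C_\eta^2=1+\kappa^2$. Take $\Hcal=\R$, $\mu=0$, and the pseudo-Huber loss with $\tau=\kappa r$. Place $(1-\eta)k$ points at $r$ and the others at $M$. The solution $\theta_M$ stays bounded as $M\to\infty$, by Theorem~\ref{thm:majority}. With $g(t)=t/\sqrt{t^2+\tau^2}$, equation \eqref{eq:score} therefore gives
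\[
    g(\theta_M-r)=\frac\eta{1-\eta}\,g(M-\theta_M)\longrightarrow\frac\eta{1-\eta}=g(\kappa\tau).
\]
Since $g$ has a continuous inverse, $\theta_M\to r+\kappa\tau=C_\eta\sqrt{r^2+\tau^2}$. No smaller factor can hold in \eqref{eq:majority} for all thresholds.
\end{remark}

\subsection{Inference details}\label{app:inference}

\begin{proof}[Proof of Lemma~\ref{lem:remainder}]
Dividing $y$ and $h$ by $\lambda$ reduces the claim to $\lambda=1$. In $\Hcal\oplus\R$, write
\[
    (y,1)=sv,\qquad(y-h,1)=tw,
\]
with unit vectors $v,w$ and lengths $s,t\ge1$. Then
\[
    v=(\phi(y),1/s),\qquad
    d:=v-w=(\Delta,\,1/s-1/t),\qquad
    (h,0)=sv-tw.
\]
Unit vectors satisfy $\ip vd=-\ip wd=\norm d^2/2$. Therefore
\begin{equation}\label{eq:monotone}
    2\ip h\Delta=2\ip{sv-tw}{d}=(s+t)\norm d^2.
\end{equation}
Let $P=I-v\otimes v$ be the orthogonal projection onto $v^\perp$. By \eqref{eq:hessian}, $H(y)h$ is the $\Hcal$-component of $P(h,0)/s=(t/s)Pd$. Hence $\Delta-H(y)h$ is the $\Hcal$-component of
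\[
    d-\frac tsPd=\ip vd\,v+t\left(\frac1t-\frac1s\right)Pd.
\]
The last coordinate of $d$ shows that $|1/t-1/s|\le\norm d$. The displayed vector thus has norm at most $(\frac12+t)\norm d^2$. This is at most $2\ip h\Delta$ by \eqref{eq:monotone}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
\emph{The population center.}
The function $Q$ is finite and $\lambda$-Lipschitz, and it is strictly convex by \eqref{eq:basic}. It tends to infinity with $\norm u$ because $\rho^{\mathrm P}_\lambda(t)\ge\lambda t-\lambda^2$. By (F1), it has a unique minimizer $u_0$. Under symmetry $Q$ is even, which forces $u_0=0$. The bounded gradient allows differentiation under the expectation, so $\E\phi(\xi_1)=0$.

Since $1/a(y)=1+\rho^{\mathrm P}_\lambda(\norm y)/\lambda^2$, the comparison $Q(u_0)\le Q(0)$ and $\E\norm{Y_1}^2=\sigma^2$ give
\[
    \E\,a(\xi_1)^{-1}\le\E\,a(Y_1)^{-1}\le(1+\sigma^2/\lambda^2)^{1/2}.
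\]
Jensen's inequality yields $\E\,a(\xi_1)^3\ge c$. By \eqref{eq:basic}, the self-adjoint operator $A$ satisfies $A\succeq cI$. It is therefore invertible, with $\norm{A^{-1}}_\op\le1/c$.

\emph{The expansion.}
Put
\[
    h=\sqrt m\,(\hat\mu_{\lambda/\sqrt m}-\theta_{m,\lambda}),
    \qquad
    S=\frac1k\sum_{j=1}^k\phi(\xi_j),
    \qquad
    \bar A=\frac1k\sum_{j=1}^kH(\xi_j).
\]
As $\xi_j-h=\sqrt m(Z_j-\hat\mu_{\lambda/\sqrt m})$, equation \eqref{eq:score} reads $\sum_j\phi(\xi_j-h)=0$. The increments $\phi(\xi_j)-\phi(\xi_j-h)$ thus average to $S$. Averaging Lemma~\ref{lem:remainder} over $y=\xi_1,\ldots,\xi_k$ gives $\norm{S-\bar Ah}\le(2/\lambda)\ip hS$. Hence
\begin{equation}\label{eq:absorb}
    \norm{Ah-S}\le\varepsilon\norm h,
    \qquad
    \varepsilon:=\norm{\bar A-A}_\op+\frac2\lambda\norm S.
\end{equation}
Suppose $\varepsilon\le c/2$. Then $c\norm h\le\norm{Ah}\le\norm S+\frac c2\norm h$, so $\norm h\le2\norm S/c\le\lambda\varepsilon/c$. Substituting this in \eqref{eq:absorb} gives
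\begin{equation}\label{eq:deterministic}
    \norm{h-A^{-1}S}\le\lambda\varepsilon^2/c^2.
\end{equation}

\emph{The size of $\varepsilon$.}
By \eqref{eq:variance}, $\E\norm S^2\le\lambda^2/k$. By \eqref{eq:hessian}, $H(\xi_j)=a(\xi_j)I-K_j$, where $0<a(\xi_j)\le1$ and $K_j$ has Hilbert--Schmidt norm at most one. Apply \eqref{eq:variance} to the scalars $a(\xi_j)$ and to the operators $K_j$. The Hilbert--Schmidt norm dominates the operator norm, so $\E\norm{\bar A-A}_\op^2\le4/k$. Minkowski's inequality then gives $\E\varepsilon^2\le16/k$.

With probability at least $1-\delta$, we therefore have $\varepsilon^2\le16/(k\delta)\le c^2/4$. On this event, multiplying \eqref{eq:deterministic} by $\sqrt k$ proves \eqref{eq:bahadur}. Finally, for fixed $m$, (F2) gives $\sqrt k\,S\Rightarrow\mathcal N_{\Hcal}(0,B)$. The Gaussian limit follows from continuity of $A^{-1}$ and Slutsky's lemma.
\end{proof}

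\end{document}
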